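# ALMOST EVERY TRANSLATE OF A SQUARE INTEGRABLE FUNCTION OBEYS THE CENTRAL LIMIT THEOREM AND THE LAW OF THE ITERATED LOGARITHM UNDER THE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be any real square integrable function on $[0,1)^\infty$. We prove that, for almost every $v$, the ergodic sums of the translate $F(\cdot+v \bmod 1)$ under the shift satisfy the functional central limit theorem and Strassen's almost sure invariance principle, hence the law of the iterated logarithm. No stopping time or regularity is assumed. The limiting variance is almost everywhere positive unless $F$ is constant, and its mean over $v$ is $\mathrm{Var}\,F$.

If $v$ is drawn at random once, the resulting estimator of $\mathbb EF$ has exactly the mean square error of the Monte Carlo method. For $F\in L^p$, $2\le p<\infty$, the $L^p$ errors of the two methods have the same order. When $F$ depends on an integrable stopping time, $N$ samples use only $N+o(N)$ random numbers.

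The limit theorems hold for every exact endomorphism of a compact metrizable abelian group (the positivity, when the group is connected). In particular they apply to $\sum f(2^nx+y)$ for every $f\in L^2$ and almost every $y$.

## 1 INTRODUCTION.

Identify $[0,1)$ with the circle $\mathbb T$. Let $\lambda$ be the product Lebesgue measure on $\mathbb T^\infty$ and let $\theta(u_1,u_2,\dots)=(u_2,u_3,\dots)$. The shift method of Bouleau [6] estimates $\mathbb EF=\int F\,d\lambda$ by $\frac1N\sum_{n<N}F\circ\theta^n$. Successive samples share nearly all their random numbers. The question is how much accuracy is lost in return, and for which $F$ the usual error laws survive.

Ben Alaya [2] considered $F\in L^2$ depending on a stopping time with a moment of order $p>2$. He proved the central limit theorem and the almost sure rate $o(N^{-1/2}(\log N)^{3/2+\varepsilon})$, and observed the law of the iterated logarithm numerically. Other sufficient conditions appear in Bouleau [7] and Ben Alaya and Pagès [3], in the general theory of stationary sequences [13, 16, 21], and recently for finitary factors [8]. All of them restrict the way $F$ depends on remote coordinates.

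The method faces two obstacles. First, some restriction is unavoidable: the ergodic averages of a continuous function can converge arbitrarily slowly (Krengel [19]). Second, the limiting variance can be far larger than the Monte Carlo variance $\mathrm{Var}\,F$. For $F=u_1+\dots+u_m$ the ratio is $m$, which cancels the saving in random numbers.

We show that one random translation removes both obstacles. Put

$$S_N(u,v)=\sum_{n=0}^{N-1}\big(F(\theta^nu+v)-\mathbb EF\big).\tag{1}$$

For fixed $v$ this is the ordinary shift method applied to $F(\cdot+v)$, which has the same integral as $F$. We prove that for **every** $F\in L^2$ and almost every $v$, under $\lambda(du)$,

$$\frac{S_N}{\sqrt N}\xrightarrow{\mathcal L}\mathcal N\big(0;\sigma^2(v)\big),\qquad \limsup_{N\to\infty}\frac{S_N}{\sqrt{2N\log\log N}}=\sigma(v)\quad a.s.,\tag{2}$$

where $\int\sigma^2(v)\,d\lambda(v)=\mathrm{Var}\,F$. The exceptional set of $v$ depends on $F$. By Krengel's examples it may contain $0$, so nothing is claimed about the untranslated sums.

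The closest earlier theorem known to us is that of Peligrad and Wu [23]. They prove the central limit theorem for $\sum e^{in\omega}X_n$ at almost every frequency $\omega$, for every regular, ergodic, square integrable stationary sequence. Their invariance principle is averaged over $\omega$, and the law of the iterated logarithm in [15] requires further conditions. Our approximating martingale is the analogue of theirs. The variances of the translates of a regular function appear in Conze and Le Borgne [11].

Random translation goes back to Cranley and Patterson [12]. Here it makes the samples pairwise independent, by the mechanism of convolution hashing [20]. Sugita [26] and Owen [22] already use pairwise independence to obtain the Monte Carlo variance, with even fewer random numbers, and Sugita treats stopping functionals. But pairwise independence does not imply a central limit theorem [17], and Owen's limit law is never Gaussian. Our contribution is the limit theory. Its main ingredient is a pointwise bound on a square function (Proposition 2).

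Throughout, $G$ is a compact metrizable abelian group with Borel σ-field $\mathcal B$ and Haar probability $\lambda$. The map $\theta$ is a continuous surjective endomorphism of $G$, so it preserves $\lambda$. We assume that it is *exact*: $\bigcap_k\theta^{-k}\mathcal B$ is $\lambda$-trivial. The shift on $\mathbb T^\infty$ and the map $x\mapsto 2x$ on $\mathbb T$ are examples.

We write $U,V$ for the coordinates on $(G^2,\lambda\otimes\lambda)$, and for $t,k,n\in\mathbb N=\{0,1,\dots\}$ we set

$$Y_{t,k}=\theta^tU+\theta^kV,\qquad W_n=Y_{n,0},\qquad \tau(u,v)=(\theta u,v).$$

The function $F\in L^2(\lambda)$ is real. The letter $C$ denotes absolute constants, which may change from line to line.

Section 2 describes the algorithm and its cost. Section 3 contains the limit theorems, and Section 4 gives examples.

## 2 NUMERICAL ASPECT OF THE TRANSLATED SHIFT.

On $\mathbb T^\infty$ the successive samples are

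$$W_n=(U_{n+1}+V_1,\ U_{n+2}+V_2,\ U_{n+3}+V_3,\dots)\pmod 1 .$$

One keeps two lists and extends each only when a new term is requested. After each sample the head of the list $U$ is discarded. The list $V$ is retained.

Suppose that $F$ is determined by the first $T$ coordinates, where $T$ is a stopping time. Then $N$ samples use at most $N+2\max_{n<N}T(W_n)$ random numbers. If $\mathbb ET<\infty$, this is $N+o(N)$ almost surely by the Borel–Cantelli lemma, against about $N\,\mathbb ET$ for Monte Carlo. The saving concerns random numbers. The function $F$ is still evaluated $N$ times, and the transformed variables stored in [2] must in general be recomputed.

**Proposition 1.** *If $t-k\ne t'-k'$, then $Y_{t,k}$ and $Y_{t',k'}$ are independent with law $\lambda$. In particular the $W_n$ are pairwise independent, and*

$$\mathbb ES_N^2=N\,\mathrm{Var}\,F\qquad\text{for every }N.\tag{3}$$

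**Proof.** Let $h\ge1$. A character $\chi$ that is trivial on the range of $\theta^h-\mathrm{id}$ satisfies $\chi\circ\theta^h=\chi$, so it is constant by exactness. This range is a closed subgroup, hence equals $G$. Thus $\theta^a-\theta^b$ is onto whenever $a\ne b$.

The map $(U,V)\mapsto(Y_{t,k},Y_{t',k'})$ is given by a $2\times2$ matrix of commuting endomorphisms. Its product with its adjugate is $(\theta^{t+k'}-\theta^{t'+k})$ times the identity, so the map is onto. A continuous surjective endomorphism of $G^2$ preserves Haar measure. ∎

## 3 ASYMPTOTIC RESULTS ON THE TRANSLATED SHIFT.

Let $dz$ be the Haar probability of $\ker\theta$, and put $\Pi f(x)=\int f(x+z)\,dz$. The operator $\Pi$ is the conditional expectation given $\theta^{-1}\mathcal B$, and it commutes with translations.

The σ-fields $\mathcal U_t=\sigma(\theta^tU,V)$ and $\mathcal V_k=\sigma(U,\theta^kV)$ form two decreasing sequences. The variable $Y_{t,k}$ is measurable for both $\mathcal U_t$ and $\mathcal V_k$, and for integrable $f$,

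$$\mathbb E[f(Y_{t,k})\mid\mathcal U_{t+1}]=\mathbb E[f(Y_{t,k})\mid\mathcal V_{k+1}]=\Pi f(Y_{t,k}).\tag{4}$$

Define $f_k$ by $f_k\circ\theta^k=\mathbb E[F\mid\theta^{-k}\mathcal B]-\mathbb E[F\mid\theta^{-k-1}\mathcal B]$, and let $w_k=\|f_k\|_2^2$. By exactness,

$$F-\mathbb EF=\sum_{k\ge0}f_k\circ\theta^k,\qquad \Pi f_k=0,\qquad\sum_k w_k=\mathrm{Var}\,F .\tag{5}$$

Put $d_{t,k}=f_k(Y_{t,k})$. By (4), these variables are reverse martingale differences in $t$ and also in $k$. In particular they are orthogonal. Moreover

$$d_{t,k}\circ\tau=d_{t+1,k},\qquad F(W_n)-\mathbb EF=\sum_kd_{n+k,k}.$$

For a finite interval $I\subset\mathbb N$ we therefore have

$$S_I:=\sum_{n\in I}\big(F(W_n)-\mathbb EF\big)=\sum_t\Delta^I_t,\qquad \Delta_t^I=\sum_{k:\ t-k\in I}d_{t,k}.$$

The $\Delta_t^I$ are reverse martingale differences for $(\mathcal U_t)$. Their square function is

$$\rho_I=\sum_t\Big((\Delta_t^I)^2+\mathbb E\big[(\Delta_t^I)^2\mid\mathcal U_{t+1}\big]\Big).$$

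The next result bounds all the $\rho_I$ by ergodic sums of one integrable function.

**Proposition 2.** *Suppose $\mathrm{Var}\,F=1$. Let $\Phi=\sum_k\big(f_k^2+\Pi(f_k^2)\big)\circ\theta^k$, so that $\int\Phi\,d\lambda=2$. There is a function $H\ge0$ on $G^2$ with $\|H\|_{6/5}\le C$ such that, for every finite interval $I$,*

$$\rho_I\le\sum_{n\in I}\big(\Phi(W_n)+H\circ\tau^n\big)\qquad a.s.\tag{6}$$

The proof needs three lemmas. The first inequality below is that of Bercu and Touati [4].

**Lemma 1.** *Let $(\delta_i)_{i\ge0}$ be reverse martingale differences for a decreasing sequence $(\mathcal G_i)$, with $0<w=\sum\mathbb E\delta_i^2<\infty$. Put $Z=\sum\delta_i$ and $\rho=\sum(\delta_i^2+\mathbb E[\delta_i^2\mid\mathcal G_{i+1}])$. For $x,y>0$ and any σ-field $\mathcal G\subset\bigcap\mathcal G_i$,*

$$\mathbb P(|Z|\ge x,\ \rho\le y\mid\mathcal G)\le2e^{-x^2/(2y)}.\tag{7}$$

*Moreover $\|Z/\sqrt{w+\rho}\,\|_{12}\le C$.*

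**Proof.** For real $a$ we have $e^{a-a^2/2}\le1+a+a^2/2$. Hence, for real $s$,

$$\mathbb E\big[e^{s\delta_i-s^2\delta_i^2/2}\mid\mathcal G_{i+1}\big]\le\exp\big(\tfrac{s^2}2\mathbb E[\delta_i^2\mid\mathcal G_{i+1}]\big).$$

Successive conditioning, and Fatou's lemma along a subsequence, give $\mathbb E[e^{sZ-s^2\rho/2}\mid\mathcal G]\le1$. Taking $s=\pm x/y$ proves (7).

Since $\mathbb E(w+\rho)=3w$, the event $A_r=\{2^rw\le w+\rho<2^{r+1}w\}$ has probability at most $3\cdot2^{-r}$. By (7), its intersection with $\{|Z|\ge x\sqrt{w+\rho}\}$ has probability at most $2e^{-x^2/4}$. Take the geometric mean of the two bounds and sum over $r\ge0$. This gives $\mathbb P(|Z|\ge x\sqrt{w+\rho})\le9e^{-x^2/8}$. ∎

For the next two lemmas assume $\sum w_k=1$ and fix a set $\mathcal K\subset\mathbb N$. To each $k\in\mathcal K$ attach an integer $t(k)\ge0$ and a vector $e(k)$ from the canonical basis of a finite-dimensional Euclidean space. Repetitions are allowed. For $K\subset\mathcal K$ put

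$$X(K)=\sum_{k\in K}d_{t(k),k}\,e(k),\qquad w(K)=\sum_{k\in K}w_k=\mathbb E|X(K)|^2 .$$

**Lemma 2.** *If $t(k)-k\ne t(l)-l$ for all $k\in K$ and $l\in L$, then*

$$\big\|\,|X(K)|\,|X(L)|\,\big\|_{3/2}\le C\sqrt{w(K)w(L)}.$$

**Proof.** We may assume $w(K)w(L)>0$. Put

$$Q_K=w(K)+\sum_{k\in K}\big(f_k^2+\Pi(f_k^2)\big)(Y_{t(k),k}).$$

For each vector of signs $\epsilon$, Lemma 1 applies to $\langle\epsilon,X(K)\rangle$ and the sequence $(\mathcal V_k)$, with $w+\rho=Q_K$. By Jensen's inequality, $|X(K)|^{12}$ is at most the average over $\epsilon$ of $\langle\epsilon,X(K)\rangle^{12}$. Hence $\|\,|X(K)|/\sqrt{Q_K}\,\|_{12}\le C$, and likewise for $L$.

By Proposition 1, each term of $Q_K$ is independent of each term of $Q_L$. Therefore

$$\big\|\sqrt{Q_KQ_L}\big\|_2=3\sqrt{w(K)w(L)}.$$

Apply Hölder's inequality with $\frac1{12}+\frac1{12}+\frac12=\frac23$. ∎

Let $\mathcal D_j$ be the family of intervals $[i2^{-j},(i+1)2^{-j})\subset[0,1)$. Write $D^-,D^+$ for the left and right halves of an interval $D$. We use two elementary devices. The first is a discrete form of the Christ–Kiselev subdivision [10]. The second underlies the maximal inequalities in Billingsley [5, §10].

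**(A)** Given a finite or infinite sequence of positive weights $m_\alpha$ with sum at most $1$, define its *midpoints* by $x_\alpha=\sum_{\beta<\alpha}m_\beta+m_\alpha/2$. If an interval $D$ contains at least two midpoints, then the midpoints in $D$ have total weight at most $2|D|$. Indeed, the gap between consecutive midpoints is half the sum of their weights.

**(B)** Let $Z$ be a vector-valued function on the dyadic points of $[0,1]$. Write $Z(D)$ for its increment over $D$, and put

$$\mu_j=\max_{D\in\mathcal D_j}\min\big(|Z(D^-)|,|Z(D^+)|\big).$$

The value at the centre of $D\in\mathcal D_j$ is within $\mu_j$ of the value at one of its endpoints. By induction, every value on the grid of step $2^{-i}$ is within $\sum_{J\le j<i}\mu_j$ of a value on the grid of step $2^{-J}$.

**Lemma 3.** *For $a\in\mathbb N$ put $X_a=X(\{k\in\mathcal K:|t(k)-k|\le a\})$. Then $\|\sup_a|X_a|\,\|_2\le C$. For each $J\in\mathbb N$ there are nonrandom sets $K_0,\dots,K_{2^J}\subset\mathcal K$ such that*

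$$\Big\|\sup_a\min_i|X_a-X(K_i)|\Big\|_3\le C2^{-J/6}.$$

**Proof.** Group the indices $k$ according to the value $\alpha$ of $|t(k)-k|$. Let $m_\alpha$ be the weight of the group and $\xi_\alpha$ its contribution to $X$. Discard the groups of weight zero, form the midpoints $x_\alpha$, and put $Z(x)=\sum_{x_\alpha<x}\xi_\alpha$. Each $X_a$ is the value of $Z$ at a dyadic point.

Let $D\in\mathcal D_j$. The minimum of $|Z(D^-)|$ and $|Z(D^+)|$ vanishes unless both halves contain a midpoint. In that case (A) and Lemma 2 give

$$\mathbb E\min\big(|Z(D^-)|,|Z(D^+)|\big)^3\le\mathbb E\big(|Z(D^-)|\,|Z(D^+)|\big)^{3/2}\le C2^{-3j/2}.$$

Summing over $D$ gives $\|\mu_j\|_3\le C2^{-j/6}$. The second assertion follows from (B), with $X(K_i)=Z(i2^{-J})$. The first follows from the case $J=0$, since $Z(0)=0$ and $\|Z(1)\|_2\le1$. ∎

**Proof of Proposition 2.**

*Step 1: grouping the cross terms.* Discard the indices with $w_k=0$, and let $x_k$ be the midpoints of the weights $w_k$. For a dyadic interval $D$ put

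$$L_D=\{l:x_l\in D^-\},\qquad K_D=\{k:x_k\in D^+\}.$$

Let $\mathcal A_s$ consist of the $D\in\mathcal D_s$ for which both sets are nonempty, and for these let $t_D=\min K_D$. By (A),

$$w(L_D)+w(K_D)\le2^{1-s}\qquad(D\in\mathcal A_s).\tag{8}$$

Every pair $l<k$ lies in exactly one product $L_D\times K_D$, and then $l<t_D\le k$.

For $a,b\in\mathbb N$ define two vectors indexed by $D\in\mathcal A_s$:

$$X^s_a=\Big(\sum_{k\in K_D,\ k-t_D\le a}d_{t_D,k}\Big)_D,\qquad \tilde X^s_b=\Big(\sum_{l\in L_D,\ t_D-l\le b}d_{t_D,l}\Big)_D .$$

Put $H_s=\sup_{a,b}|\langle X_a^s,\tilde X_b^s\rangle|$.

Take $I=[0,N)$ and expand $\sum_t(\Delta_t^I)^2$. The expansion converges absolutely almost surely, because each $\Delta_t^I$ has at most $N$ terms and the sum of the squares of all these terms is integrable.

The cross terms are $2d_{t,k}d_{t,l}$ with $t-N<l<k\le t$. For $(l,k)\in L_D\times K_D$ write $t=t_D+n$. The constraints become

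$$k-t_D\le n,\qquad t_D-l\le N-1-n,$$

and they force $0\le n<N$. Thus

$$\sum_t(\Delta_t^I)^2=\sum_{n<N}\sum_kf_k^2(\theta^kW_n)+2\sum_{n<N}\sum_s\langle X_n^s,\tilde X^s_{N-1-n}\rangle\circ\tau^n .$$

Put $H^0=2\sum_sH_s$. We obtain

$$\sum_t(\Delta_t^I)^2\le\sum_{n\in I}\Big(\sum_kf_k^2(\theta^kW_n)+H^0\circ\tau^n\Big).\tag{9}$$

Composition with powers of $\tau$ extends (9) to every finite interval.

*Step 2: the size of $H_s$.* Both $(X_a^s)_a$ and $(\tilde X_b^s)_b$ have the form considered in Lemma 3. Fix $J$, and let $\eta,\tilde\eta$ be the two approximation errors in that lemma. Replacing the two vectors by their approximations changes their scalar product by at most

$$\eta\sup_b|\tilde X_b^s|+\big(\sup_a|X_a^s|+\eta\big)\tilde\eta .$$

Since $\frac13+\frac12=\frac56$, this variable has $L^{6/5}$ norm at most $C2^{-J/6}$.

There remain $(2^J+1)^2$ scalar products. Each has the form $\sum_{D\in\mathcal A_s}\pi_D$, where

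$$\pi_D=\Big(\sum_{k\in K'_D}d_{t_D,k}\Big)\Big(\sum_{l\in L'_D}d_{t_D,l}\Big)$$

with nonrandom sets $K_D'\subset K_D$ and $L_D'\subset L_D$. Lemma 2 and (8) give $\|\pi_D\|_{3/2}\le C2^{-s}$.

The first factor of $\pi_D$ is $\mathcal V_{t_D}$-measurable, and so is $\pi_{D'}$ for every $D'$ to the right of $D$. The second factor has conditional mean zero given $\mathcal V_{t_D}$. Read from right to left, the $\pi_D$ are therefore martingale differences. The inequality of von Bahr and Esseen [1] gives

$$\mathbb E\Big|\sum_D\pi_D\Big|^{3/2}\le2\sum_D\mathbb E|\pi_D|^{3/2}\le C2^{-s/2}.$$

Summing over the $(2^J+1)^2$ products, we find

$$\|H_s\|_{6/5}\le C\big(2^{4J/3-s/3}+2^{-J/6}\big).$$

The choice $J=\lfloor s/5\rfloor$ gives $\|H_s\|_{6/5}\le C2^{-s/30}$. Hence $\|H^0\|_{6/5}\le C$.

*Step 3: the conditional variances.* We have

$$\mathbb E\big[(\Delta_t^I)^2\mid\mathcal U_{t+1}\big]=\int_{\ker\theta}\Big(\sum_{k:\ t-k\in I}f_k(Y_{t,k}+z)\Big)^2dz .$$

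The functions $f_k(\cdot+z)$ are annihilated by $\Pi$ and have the same weights $w_k$. Steps 1 and 2 therefore apply to them and produce a function $H^z$. It is jointly measurable in $(z,u,v)$, since the index sets do not depend on $z$.

Integrate the corresponding inequality (9) in $z$ and add the original one. This gives (6) with $H=H^0+\int H^z\,dz$, and $\|H\|_{6/5}\le C$ by Minkowski's inequality. ∎

Since $2\,\mathbb E[S_N^2\mid V]=\mathbb E[\rho_{[0,N)}\mid V]\le N(2+\mathbb E[H\mid V])$, homogeneity gives, for every $F\in L^2$,

$$\mathbb E\sup_N\frac1N\mathbb E[S_N^2\mid V]\le C\,\mathrm{Var}\,F.\tag{10}$$

We next show that, outside one small event, the maxima of the sums have Gaussian tails for all $N$.

**Proposition 3.** *Suppose $\mathrm{Var}\,F=1$. There is a random variable $\Gamma\ge0$ such that, for all $x,y>0$ and $N\ge1$, we have $\mathbb P(\Gamma>y)\le C/y$ and*

$$\mathbb P\Big(\max_{n\le N}|S_n|>x\sqrt{yN},\ \Gamma\le y\ \Big|\ V\Big)\le Ce^{-x^2/C}\qquad a.s.\tag{11}$$

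**Proof.** For $N=2^i$ and $0\le j<i$, cut $[0,N)$ into $2^j$ intervals of equal length, called the blocks of level $j$. Let $\Gamma\in[0,\infty]$ be the least number such that, for all $i$, all $j<i$ and all blocks $I$ of level $j$,

$$\rho_{[0,N)}\le\Gamma N,\qquad\min(\rho_{I^-},\rho_{I^+})\le\Gamma N2^{-j/12}.$$

*The tail of $\Gamma$.* Let $y\ge2$. By the maximal ergodic inequality, outside an event of probability $C/y$ we have, for all $N$,

$$\sum_{n<N}\Phi(W_n)\le yN,\qquad\sum_{n<N}H^{6/5}\circ\tau^n\le yN .$$

Hölder's inequality then gives $\sum_{n\in I}H\circ\tau^n\le yN2^{-j/6}$ for every $I\subset[0,N)$ of length $N2^{-j}$.

Put $b=y2^{i-j/3}$ and $\Phi_b=\Phi1_{\{\Phi\le b\}}$. For fixed $j$, summing geometric series gives

$$\sum_i\frac1b\int\Phi_b^2\,d\lambda\le4,\qquad\sum_ib\,\lambda(\Phi>b)\le4.\tag{12}$$

On a block of level $j$, the sum of the $\Phi_b(W_n)$ has mean at most $2N2^{-j}\le yN2^{-j/12}$. By pairwise independence and Chebyshev's inequality, the probability that it exceeds $2yN2^{-j/12}$ on some such block is at most

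$$\frac{N\int\Phi_b^2\,d\lambda}{y^2N^22^{-j/6}}=\frac{2^{-j/6}}{y}\cdot\frac1b\int\Phi_b^2\,d\lambda .$$

The probability that some block of level $j$ contains two indices with $\Phi(W_n)>b$ is at most

$$2^j\big(N2^{-j}\lambda(\Phi>b)\big)^2=\frac{2^{-j/3}}{y^2}\big(b\,\lambda(\Phi>b)\big)^2 .$$

By (12), these probabilities sum over $i,j$ to at most $C/y$.

Outside all these events, every block has a half on which $\Phi(W_n)=\Phi_b(W_n)$ throughout. Then (6) gives $\Gamma\le3y$. This proves the tail bound.

*The maximal inequality.* Let $N=2^i$ and $x\ge2$. Apply (B) to $Z(n/N)=S_n$. It gives $\max_{n\le N}|S_n|\le|S_N|+\sum_{j<i}\mu_j$. On $\{\Gamma\le y\}$, each block of level $j$ has a half with $\rho\le yN2^{-j/12}$. Applying (7) to each half, with $\mathcal G=\sigma(V)$, we get

$$\mathbb P\big(\mu_j\ge(j+1)2^{-j/24}x\sqrt{yN},\ \Gamma\le y\mid V\big)\le2^{j+2}e^{-(j+1)^2x^2/2}.$$

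Similarly $\mathbb P(|S_N|\ge x\sqrt{yN},\ \Gamma\le y\mid V)\le2e^{-x^2/2}$. These bounds sum to at most $Ce^{-x^2/2}$, and $\sum_j(j+1)2^{-j/24}$ is finite. Rescaling $x$, rounding $N$ up to a power of two and enlarging $C$ gives (11). ∎

### 3.1 Convergence In Distribution.

The orthogonal series

$$g(u,v)=\sum_{k\ge0}f_k(u+\theta^kv)\tag{13}$$

converges in $L^2(G^2)$. For almost every $v$, the function $g_v=g(\cdot,v)$ lies in $L^2(\lambda)$ and satisfies $\Pi g_v=0$. Define $\sigma(v)=\|g_v\|_2$. Then

$$\int\sigma^2(v)\,d\lambda(v)=\mathrm{Var}\,F.\tag{14}$$

**Theorem 1.** *Let $\theta$ be an exact endomorphism of a compact metrizable abelian group $G$, and let $F\in L^2(\lambda)$. For almost every $v$:*

*(a) $\frac1N\int S_N(u,v)^2\,d\lambda(u)\to\sigma^2(v)$.*

*(b) Under $\lambda(du)$, the process $\big(N^{-1/2}S_{\lfloor Nx\rfloor}(u,v)\big)_{0\le x\le1}$ converges in distribution, in the Skorokhod space, to $\sigma(v)B$, where $B$ is a standard Brownian motion.*

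*(c) If $G$ is connected and $\mathrm{Var}\,F>0$, then $\sigma(v)>0$.*

Following Gordin's method [16], put $M_N=\sum_{n<N}g\circ\tau^n$ and $R_N=S_N-M_N$. The remainder $R_N$ is linear in $F$.

For $F=f_k\circ\theta^k$ it equals $h\circ\tau^N-h$, with $h=\sum_{t<k}d_{t,k}$. Hence, if $F^{(m)}=\sum_{k>m}f_k\circ\theta^k$, there is $h_m\in L^2(G^2)$ such that

$$R_N(F)-R_N(F^{(m)})=h_m\circ\tau^N-h_m=o(\sqrt N)\qquad a.s.\tag{15}$$

The last estimate follows from the Borel–Cantelli lemma.

**Lemma 4.** *The following two variables vanish almost surely:*

$$\ell_1=\limsup_N\Big(\frac1N\mathbb E[R_N^2\mid V]\Big)^{1/2},\qquad\ell_2=\limsup_N\mathbb E\Big[1\wedge\frac{\max_{n\le N}|R_n|}{\sqrt N}\ \Big|\ V\Big].$$

**Proof.** By (15), neither variable changes when $F$ is replaced by $F^{(m)}$, and $\mathrm{Var}\,F^{(m)}\to0$. So it suffices to show that their means are at most $C\sqrt\varepsilon$ when $\mathrm{Var}\,F=\varepsilon^2$ with $0<\varepsilon\le1$.

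For $\ell_1$ this follows from (10), (14) and the identity $\mathbb E[M_N^2\mid V]=N\sigma^2(V)$.

For $\ell_2$, Doob's inequality in reversed time gives $\mathbb E[\max_{n\le N}|M_n|\mid V]\le3\sqrt N\sigma(V)$. Apply Proposition 3 to $F/\varepsilon$ with $y=1/\varepsilon$, and integrate (11) in $x$. We obtain

$$\ell_2\le3\sigma(V)+C\sqrt\varepsilon+\mathbb P(\Gamma>1/\varepsilon\mid V).$$

The right side has mean at most $C\sqrt\varepsilon$. ∎

**Proof of Theorem 1.** Assertion (a) follows from $\ell_1=0$.

For almost every $v$, the $g_v\circ\theta^n$ are stationary ergodic reverse martingale differences of variance $\sigma^2(v)$. Stationary ergodic square integrable martingale differences satisfy the functional central limit theorem [5, §18]. By time reversal, so do the sums $M_N(\cdot,v)$. Since $\ell_2=0$, assertion (b) follows.

For (c), suppose that $\sigma=0$ on a set $A$ of positive measure. Choose a character $\chi\ne1$ and an index $k_0$ with $\hat f_{k_0}(\chi)\ne0$. By (13), the Fourier coefficient of $g_v$ at $\chi$ is

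$$\psi(v)=\sum_k\hat f_k(\chi)\,\chi(\theta^kv),$$

so $\psi=0$ almost everywhere on $A$. The characters $\chi\circ\theta^k$ are distinct, by the proof of Proposition 1.

There is an open neighbourhood $O$ of $0$ such that $\lambda(A\cap(A-z))>0$ for $z\in O$. If $z\in O\cap\ker\theta^m$, the trigonometric polynomial

$$\psi(\cdot+z)-\psi=\sum_{k<m}\hat f_k(\chi)\big(\chi(\theta^kz)-1\big)\,\chi\circ\theta^k$$

vanishes on a set of positive measure. As $G$ is connected, this polynomial factors through a quotient of $G$ that is a finite-dimensional torus. By analyticity it vanishes identically. Thus $\chi(\theta^{k_0}z)=1$.

The subgroup $\bigcup_m\ker\theta^m$ is dense, because a character trivial on it is constant by exactness. Hence $\chi\circ\theta^{k_0}=1$ on $O$, and then on $G$ by connectedness. This contradicts $\chi\ne1$. ∎

**Remarks.**

1/ Estimating the limiting variance is a difficulty in [2]. Here the method of batch means avoids it, whenever $G$ is connected and $0<\mathrm{Var}\,F<\infty$. Cut the sample into a fixed number $r\ge2$ of consecutive equal batches. By (b) and (c), the Student statistic of the batch means, centred at $\mathbb EF$, converges in law to Student's distribution with $r-1$ degrees of freedom. This gives asymptotically exact confidence intervals.

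2/ A large value of $\sigma(V)$ is unlikely. The terms of (13) are $L^2(\lambda)$-valued reverse martingale differences in $v$, with constant norms $\sqrt{w_k}$. Hoeffding's inequality for martingales in Hilbert space [24, Theorem 3.5] gives

$$\mathbb P\big(\sigma(V)>x\sqrt{\mathrm{Var}\,F}\big)\le2e^{-x^2/2}.$$

### 3.2 Rate Of Convergence.

We use a result of Cuny and Merlevède [14, Corollary 2.5]. Consider stationary ergodic square integrable reverse martingale differences. On an enlarged space there are independent centred Gaussian variables of the same variance, such that the two sequences of partial sums differ by $o(\sqrt{N\log\log N})$ almost surely.

**Theorem 2.** *Let $G$, $\theta$ and $F\in L^2(\lambda)$ be as in Theorem 1. For almost every $v$ there are, on an enlargement of $(G,\lambda)$, independent $\mathcal N(0;\sigma^2(v))$ variables $Z_n$ such that*

$$S_N(\cdot,v)-\sum_{n<N}Z_n=o\big(\sqrt{N\log\log N}\big)\qquad a.s.$$

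*In particular, the law of the iterated logarithm in (2) holds.*

**Proof.** The quoted result gives the statement for $M_N$ in place of $S_N$. It remains to show that

$$\ell_3=\limsup_N\frac{|R_N|}{\sqrt{N\log\log N}}$$

vanishes almost surely. By (15), $\ell_3$ does not change when $F$ is replaced by $F^{(m)}$.

Suppose $\mathrm{Var}\,F=\varepsilon^2>0$. Apply (11) to $F/\varepsilon$ with $y=1/\varepsilon$, $N=2^i$ and $x^2=2C\log i$. The probabilities are summable in $i$. Therefore, almost surely on $\{\Gamma\le1/\varepsilon\}$,

$$\limsup_N\frac{|S_N|}{\sqrt{N\log\log N}}\le C\sqrt\varepsilon .$$

Together with the law of the iterated logarithm for $M_N$, this gives

$$\ell_3\le C\sqrt\varepsilon+\sqrt2\,\sigma(V)$$

outside an event of probability $C\varepsilon$, where $\mathbb E\sigma^2(V)=\varepsilon^2$. Apply this to $F^{(m)}$ and let $m\to\infty$. We get $\ell_3=0$ almost surely, and Fubini's theorem completes the proof. ∎

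The exact identity (3) extends, up to constants, to higher moments. Below, $\asymp$ means comparability with constants depending only on $p$, and norms of $S_N$ are taken on $G^2$.

**Theorem 3.** *Let $G$ and $\theta$ be as in Theorem 1. Let $2\le p<\infty$ and $F\in L^p(\lambda)$ with $\mathbb EF=0$. For every $N$,*

$$\|S_N\|_p\asymp\sqrt N\,\|F\|_2+N^{1/p}\|F\|_p .$$

By Rosenthal's inequality [25], the right side is also the order of the $L^p$ norm of a sum of $N$ independent copies of $F$.

**Proof.** The series (5) converges in $L^p$, so we may assume that only finitely many $f_k$ are nonzero. Put $q=p/2$ and $\Sigma=\sum_kf_k^2\circ\theta^k$.

Burkholder's inequality [9] states that $\|\sum\delta_i\|_p\asymp\|(\sum|\delta_i|^2)^{1/2}\|_p$ for martingale differences in a Hilbert space. With $I=[0,N)$, apply it first in $t$. Then apply it in $k$ to the vector $(\Delta_t^I)_t=\sum_k(d_{t,k}1_{\{t-k\in I\}})_t$. This gives

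$$\|S_N\|_p^2\asymp\Big\|\sum_t(\Delta_t^I)^2\Big\|_q\asymp\Big\|\sum_{n<N}\Sigma(W_n)\Big\|_q .$$

Also $\|\Sigma\|_1=\|F\|_2^2$ and $\|\Sigma\|_q\asymp\|F\|_p^2$. It remains to prove

$$\Big\|\sum_{n<N}\Sigma(W_n)\Big\|_q\asymp N\|\Sigma\|_1+N^{1/q}\|\Sigma\|_q .\tag{16}$$

The lower bound holds because $\Sigma\ge0$. For the upper bound we must estimate $\|S_N(\Sigma)\|_q$, where $S_N(\Sigma)$ is the sum (1) formed with $\Sigma$.

The operator $S_N$ has norm at most $2N$ on $L^1$ and, by (3), at most $\sqrt N$ on $L^2$. By the Riesz–Thorin theorem its norm on $L^q$ is at most $2N^{1/q}$ for $1\le q\le2$. This proves the theorem for $p\le4$.

For $q>2$, the theorem with exponent $q$, applied to $\Sigma-\mathbb E\Sigma$, gives the upper bound in (16) with the extra term $\sqrt N\|\Sigma\|_2$. By Hölder's inequality for the measure $N\lambda$, this term is at most $\max(N\|\Sigma\|_1,N^{1/q}\|\Sigma\|_q)$. So the theorem for $q$ implies the theorem for $2q$, and we conclude by induction. ∎

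**Remark.** Square integrability is necessary for a mean error of the Monte Carlo order. Suppose that $F\in L^1$ and $\|S_N\|_1\le c\sqrt N$ for all $N$. Let $\kappa$ be a bounded probability density on $G$. The bounded function $F*\kappa$ satisfies the same estimate, since the law of $V$ is translation invariant. Use $\|S_N\|_2^3\le\|S_N\|_1\|S_N\|_4^2$ with (3) and Theorem 3, and let $N\to\infty$. This gives $\mathrm{Var}(F*\kappa)\le Cc^2$. Letting $\kappa$ run through an approximate identity, we get $F\in L^2$.

## 4 ILLUSTRATION.

**The random walk of [2].** Let $\xi_n$ start at $0$ with steps uniform on $[-\frac12,\frac12]$. Let $T$ be its exit time from $[-5,1]$, and let $F=\xi_T$.

The variable $F$ is centred and lies in $[-5.5,-5]\cup[1,1.5]$. Taking expectations in $(F+5)(F-1)\ge0$ and $(F+5.5)(F-1.5)\le0$ gives

$$5\le\mathrm{Var}\,F\le8.25 .$$

Wald's identity gives $\mathbb ET=12\,\mathrm{Var}\,F\ge60$. For the untranslated shift, [2] reports the numerical estimate $\hat\sigma=23.724$.

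TABLE 1.

| Method | Random numbers per sample, as $N\to\infty$ | $N\times$ mean square error |
|---|---|---|
| Monte Carlo | at least 60 | $\mathrm{Var}\,F\le 8.25$ |
| Shift | 1 | about 563 (estimate from [2]) |
| Translated shift | 1 | $\mathrm{Var}\,F\le 8.25$ |

**Long memory.** On $\mathbb T^\infty$ let $F(u)=\sqrt2\sum_{k\ge1}k^{-3/4}\cos2\pi u_k$. The untranslated sums have variance of order $N^{3/2}$. For almost every $v$, (2) holds with

$$\sigma(v)=\Big|\sum_{k\ge1}k^{-3/4}e^{2\pi iv_k}\Big|.$$

Translation leaves the weights $w_k$ unchanged, so the improvement comes entirely from cancellation.

**Lacunary sums.** Take $G=\mathbb T$ and $\theta x=qx$, with an integer $q\ge2$. Kac [18] proved the central limit theorem for $\sum f(2^nx)$ under regularity assumptions on $f$. Theorems 1 and 2 show that, for every nonzero centred real $f\in L^2(\mathbb T)$ and almost every $y$, the sums

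$$\sum_{n<N}f(q^nx+y)$$

satisfy the central limit theorem and the law of the iterated logarithm with positive variance. The same holds on $\mathbb T^d$ for every expanding integer matrix.

## 5 CONCLUSION.

After one random translation, the shift method needs only the hypothesis of the Monte Carlo method, a finite variance. It has the same mean square error, and it obeys the weak and almost sure invariance principles with a variance whose mean is $\mathrm{Var}\,F$. For integrable stopping times it keeps its economy of random numbers.

The proof relies on a filtration that is invariant under translations. It does not cover hyperbolic automorphisms of the torus, for which we leave the analogous statement open.

## REFERENCES

[1] B. von Bahr, C.-G. Esseen: Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.*, 36, 299–303, 1965.

[2] M. Ben Alaya: On the simulation of expectations of random variables depending on a stopping time, *Stochastic Anal. Appl.*, 11, 133–153, 1993.

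[3] M. Ben Alaya, G. Pagès: Rate of convergence for computing expectations of stopping functionals of an α-mixing process, *Adv. Appl. Probab.*, 30, 425–448, 1998.

[4] B. Bercu, A. Touati: Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.*, 18, 1848–1869, 2008.

[5] P. Billingsley: *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.

[6] N. Bouleau: On effective computation of expectations in large or infinite dimension, *J. Comput. Appl. Math.*, 31, 23–34, 1990.

[7] N. Bouleau: On numerical integration by the shift and application to Wiener space, *Acta Appl. Math.*, 25, 201–220, 1991.

[8] R. Briceño, Z. Kosloff, N. Paviato: Central limit theorems for finitary factors of iid processes, arXiv:2609.35332, 2026.

[9] D. L. Burkholder: Sharp inequalities for martingales and stochastic integrals, *Astérisque*, 157–158, 75–94, 1988.

[10] M. Christ, A. Kiselev: Maximal functions associated to filtrations, *J. Funct. Anal.*, 179, 409–425, 2001.

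[11] J.-P. Conze, S. Le Borgne: Limit law for some modified ergodic sums, arXiv:1001.4862, 2010.

[12] R. Cranley, T. N. L. Patterson: Randomization of number theoretic methods for multiple integration, *SIAM J. Numer. Anal.*, 13, 904–914, 1976.

[13] C. Cuny: Invariance principles under the Maxwell–Woodroofe condition in Banach spaces, *Ann. Probab.*, 45, 1578–1611, 2017.

[14] C. Cuny, F. Merlevède: Strong invariance principles with rate for "reverse" martingale differences and applications, *J. Theoret. Probab.*, 28, 137–183, 2015; arXiv:1209.3677.

[15] C. Cuny, F. Merlevède, M. Peligrad: Law of the iterated logarithm for the periodogram, *Stochastic Process. Appl.*, 123, 4065–4089, 2013.

[16] M. I. Gordin: The central limit theorem for stationary processes, *Soviet Math. Dokl.*, 10, 1174–1176, 1969.

[17] S. Janson: Some pairwise independent sequences for which the central limit theorem fails, *Stochastics*, 23, 439–448, 1988.

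[18] M. Kac: On the distribution of values of sums of the type $\sum f(2^kt)$, *Ann. of Math.*, 47, 33–49, 1946.

[19] U. Krengel: *Ergodic Theorems*, de Gruyter, 1985.

[20] Y. Mansour, N. Nisan, P. Tiwari: The computational complexity of universal hashing, *Theoret. Comput. Sci.*, 107, 121–133, 1993.

[21] M. Maxwell, M. Woodroofe: Central limit theorems for additive functionals of Markov chains, *Ann. Probab.*, 28, 713–724, 2000.

[22] A. B. Owen: Recycling physical random numbers, *Electron. J. Statist.*, 3, 1531–1541, 2009.

[23] M. Peligrad, W. B. Wu: Central limit theorem for Fourier transforms of stationary processes, *Ann. Probab.*, 38, 2009–2022, 2010.

[24] I. Pinelis: Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, 22, 1679–1706, 1994.

[25] H. P. Rosenthal: On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.*, 8, 273–303, 1970.

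[26] H. Sugita: *Monte Carlo Method, Random Number, and Pseudorandom Number*, MSJ Memoirs 25, 2011, Chapter 5.
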